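# A Nearly Tight Trade-Off Between Sparsity and Function Evaluations for Strongly Convex Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function values are needed to minimize a black-box function of $n$ variables under a cardinality constraint. The objective is restricted strongly convex and smooth, with known constants and condition number $\kappa$. Its values are exact and may be requested at infeasible points. The goal is a point with at most $s$ nonzero components that matches, up to a tolerance, the best value attainable with $r$ nonzero components. For $16\kappa r\le s\le n$, we give a randomized penalty method that reaches this goal with
$$\frac{\kappa nr}{s}+\sqrt{\kappa nr}$$
evaluations, up to logarithmic factors in the dimension, the accuracy and the failure probability. Nothing is assumed about the sparsity or the size of the gradient. We prove that this number is also necessary, up to a logarithmic factor and already for separable quadratics, when $r$ is at most a small constant fraction of $n$. Hence a global guarantee can cost far fewer evaluations than one finite-difference gradient. Deterministic methods and coordinate searches, in contrast, need a number of evaluations proportional to $n$.

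**Keywords** Cardinality constraint · Derivative-free optimization · Penalty decomposition · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60

## 1 Introduction

We consider the minimization of a smooth function of $n$ variables, known only through its values, over the vectors with at most $s$ nonzero components. Constraints of this kind appear in variable selection [1] and in many other models, and they make the problem NP-hard even for least squares [2].

The penalty decomposition (PD) method of Lu and Zhang [3] couples a dense copy of the variables with a sparse one through a quadratic penalty. Lapucci, Levato and Sciandrone [4] replaced its exact minimizations by line searches and proposed a derivative-free version for black-box problems. Their analysis concerns the stationarity of limit points, and each inner iteration of their derivative-free method searches along all $2n$ signed coordinate directions. Two questions remain. How good a value can a derivative-free method guarantee? And does the sparsity of the solution allow it to use far fewer than $n$ evaluations?

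When gradients are available, global guarantees compare an $s$-sparse output with the best $r$-sparse point, where $r<s$. If the restricted condition number is $\kappa$, iterative hard thresholding matches that point with $s=O(\kappa^2r)$ [5]. Axiotis and Sviridenko [6,7] reduced this to $s=O(\kappa r)$. Under a form of the Small-Set Expansion Hypothesis, no polynomial-time method can lower the exponent of $\kappa$ [8]. Combined with finite differences, the method of [7] uses $O(n\kappa\log(1/\varepsilon))$ function values.

Known derivative-free methods that depend more weakly on $n$ either assume more or guarantee less. Those of [9,10] require sparse or compressible gradients. The method of [11] requires an unconstrained minimizer that is sparse or has a small $\ell_1$-norm. Zeroth-order hard thresholding [12] converges only up to an error that depends on the gradient at the sparse optimum. This error is removed in [13], with $s$ of order $\kappa^2r$, by letting the number of random directions grow geometrically along the iterations. To our knowledge, the worst-case number of evaluations needed to match the best sparse point has not been determined.

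We determine it up to logarithmic factors. Let
$$Q=\frac{\kappa nr}{s}+\sqrt{\kappa nr}. \tag{1}$$
Assuming exact function values, which may be requested anywhere, we give:

- (a) a randomized penalty method for restricted strongly convex and smooth functions with known constants. For $16\kappa r\le s\le n$, it matches the best $r$-sparse value to relative accuracy $\varepsilon$, plus an arbitrarily small absolute tolerance, with probability $1-\delta$ and $O(Q\ln^3(n/(\varepsilon\delta)))$ evaluations (Theorem 3.1);
- (b) a lower bound of $c\min\{n,Q\}/\ln n$ evaluations for every randomized method, valid for $r\le cn$ with an absolute constant $c>0$, even if only a quarter of the optimal decrease is required (Theorem 4.1).

In the range where both results apply, there are three regimes, up to logarithmic factors. If $s$ is of order $\kappa r$, the cost is $n$ however large $\kappa$ is, which saves a factor $\kappa$ over finite differences in [7]. As $s$ grows, the cost falls in proportion to $1/s$. At $s\approx\sqrt{\kappa nr}$ it reaches $\sqrt{\kappa nr}$, and further nonzero components do not help. In particular, no bound that depends only on $r$, $s$, $\kappa$ and the relative accuracy can hold on this class. We also show that deterministic methods, and coordinate searches such as that of [4], need order $n$ evaluations.

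The upper bound rests on one observation. A gradient estimate built from few random directions has a variance proportional to $\|\nabla f\|^2$, which does not vanish at a sparse optimum. However, a large gradient also allows a large decrease of $f$ on a single block of coordinates. We show that this decrease, collected once at the end of the run, compensates for the variance.

Several tools are borrowed. Our penalty comes from the $k$-support norm [14], whose relaxations have been combined with rounding in [15,16]. Its reading as the least variance of an unbiased sparsification is as in [17]. Lemma 2.2 is a variant of the transfer principle of [18]. Mirror descent with two-point estimates is studied in [19], and restarts for sparse stochastic optimization in [20]. The lower bound adapts the coordinatewise testing argument of [21] to a planted Gaussian model of the type used in [22]. We plant the curvature as well as the linear term, and this produces the factor $\kappa$.

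Section 2 states the problem and introduces the penalty function and the estimates that we use. Section 3 presents and analyzes the method. Section 4 proves the lower bounds, and Sect. 5 lists some open questions.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero components of $x$. For an index set $B$, the vector $x_B$ agrees with $x$ on $B$ and vanishes elsewhere, and $\nabla_Bf=(\nabla f)_B$. The problem is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le s. \tag{2}$$

**Assumption 2.1** The function $f$ is continuously differentiable, and there are known constants $0<\mu\le L$ such that
$$\frac\mu2\|d\|^2\le f(x+d)-f(x)-\nabla f(x)^Td\le\frac L2\|d\|^2$$
for all $x\in\mathbb R^n$ and all $d$ with $\|d\|_0\le4s$. We set $\kappa=L/\mu$.

When $4s<n$, the assumption does not require $f$ to be convex. Fix an integer $1\le r\le s$. Since $f$ is strongly convex on each coordinate subspace of dimension $r$, it has a minimizer $x^*$ over $\{x:\|x\|_0\le r\}$. Let
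$$f^*=f(x^*),\qquad \Delta=f(0)-f^*.$$
The partial derivatives of $f$ at $x^*$ vanish on the support of $x^*$. Thus Assumption 2.1 with $x=x^*$ and $d=-x^*$ gives
$$\frac\mu2\|x^*\|^2\le\Delta. \tag{3}$$

**Definition 2.1** Let $\varepsilon\in(0,1)$ and $\varepsilon_0>0$. A point $y$ is an *$(\varepsilon,\varepsilon_0)$-solution* if $\|y\|_0\le s$ and $f(y)\le f^*+\varepsilon\Delta+\varepsilon_0$.

The tolerance $\varepsilon_0$ only sets the length of the finite-difference steps. None of our evaluation counts depends on it. The next example illustrates where the trade-off comes from.

**Example 2.1** Let $f(x)=\frac12\|x-h\|^2$, where $h$ has $r$ components of modulus $M\ge1$ and all other components of modulus $1$. Then $\Delta=rM^2/2$, and $\nabla f(x^*)$ has $n-r$ nonzero components. If $M^2\le s/r$, minimizing $f$ over any $s$ coordinates already matches $f^*$. The large components therefore need to be located only when $M^2>s/r$, that is, when they stand out from the others.

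### 2.1 An Unbiased Penalty Function

Eliminating the sparse block from the PD penalty function $f(x)+\frac\tau2\|x-y\|^2$ leaves the squared distance from $x$ to the sparse vectors. We let the sparse block be a random vector with mean $x$ instead. For an integer $m\ge1$, define
$$P_m(x)=\min\Big\{\sum_{i:\,x_i\ne0}x_i^2\Big(\frac1{\pi_i}-1\Big):\ \pi\in[0,1]^n,\ \sum_{i=1}^n\pi_i\le m\Big\}. \tag{4}$$
The minimum is finite and attained. The function $P_m$ is nonnegative, even and homogeneous of degree two. It vanishes if $\|x\|_0\le m$, and it does not increase when components of $x$ are set to zero. For $m\le n$, $\|x\|^2+P_m(x)$ is the squared $m$-support norm of [14].

**Lemma 2.1** *The following properties hold.*

1. *The function $\|x\|^2+P_m(x)$ is convex.*
2. *If $m'\ge m$, then $P_{m'}(x)\le (m/m')P_m(x)$.*
3. *If $\|z\|_0\le j$, then $P_{m+j}(x+z)\le P_m(x)$.*
4. *$\|x\|_1^2\le m(\|x\|^2+P_m(x))$.*
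5. *One can write $x$ as a convex combination $\sum_jw_jv^j$, with positive weights, of at most $n+1$ vectors supported in the support of $x$, such that $\|v^j\|_0\le m$ and $\sum_jw_j\|v^j-x\|^2=P_m(x)$.*

**Proof** The function in 1 is the partial minimum of the jointly convex function $\sum_ix_i^2/\pi_i$.

Let $\pi$ be optimal in (4). For 2, take $\pi_i'=\min\{1,m'\pi_i/m\}$, which satisfies $1/\pi_i'-1\le(m/m')(1/\pi_i-1)$. For 3, raise $\pi_i$ to $1$ on the support of $z$. Property 4 is the Cauchy–Schwarz inequality applied to $|x_i|/\sqrt{\pi_i}$ and $\sqrt{\pi_i}$.

For 5, we use systematic sampling [23]. Place consecutive half-open intervals of lengths $\pi_1,\dots,\pi_n$ in $[0,m)$. For $t\in[0,1)$, set $v_i(t)=x_i/\pi_i$ if the $i$th interval meets $t+\mathbb Z$, and $v_i(t)=0$ otherwise. Then $\|v(t)\|_0\le m$, and $v(t)$ takes at most $n+1$ values. If $t$ is uniform, the $i$th interval is met with probability $\pi_i$. Hence $\mathbb E v(t)=x$ and $\mathbb E\|v(t)-x\|^2=P_m(x)$. $\square$

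Conversely, let $Y$ be any random vector with mean $x$ and $\|Y\|_0\le m$. Then $x_i^2\le\mathbb P(Y_i\ne0)\,\mathbb EY_i^2$, so $\mathbb E\|Y-x\|^2\ge P_m(x)$. Thus $f+\frac\tau2P_m$ is the PD penalty function minimized over unbiased sparse blocks.

The same penalty extends Assumption 2.1 to dense directions.

**Lemma 2.2** *Under Assumption 2.1, for all $x,d\in\mathbb R^n$,*
$$\frac\mu2\|d\|^2-\frac L2P_{2s}(d)\le f(x+d)-f(x)-\nabla f(x)^Td\le\frac L2\|d\|^2+\frac L2P_{2s}(d). \tag{5}$$

**Proof** Suppose first that $f$ is twice continuously differentiable, and let $H$ be its Hessian at any point. Then $\mu\|v\|^2\le v^THv\le L\|v\|^2$ whenever $\|v\|_0\le4s$. Decompose $d=\sum_jw_jv^j$ by Lemma 2.1(5) with $m=2s$. We have
$$d^THd=\sum_jw_j(v^j)^THv^j-\frac12\sum_{j,j'}w_jw_{j'}(v^j-v^{j'})^TH(v^j-v^{j'}).$$
When $H$ is replaced by the identity, the two terms on the right equal $\|d\|^2+P_{2s}(d)$ and $P_{2s}(d)$. Therefore
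$$\mu\|d\|^2-LP_{2s}(d)\le d^THd\le L\|d\|^2+LP_{2s}(d),$$
and Taylor's formula gives (5).

In general, convolve $f$ with a smooth, compactly supported probability density. This preserves Assumption 2.1. As the support shrinks to the origin, values and gradients converge, so (5) passes to the limit. $\square$

### 2.2 Estimates from Function Values

Fix $\eta>0$. Let $D(x,0)=0$ and, for $d\ne0$,
$$D(x,d)=\frac{f(x+td)-f(x)}t,\qquad t=\frac{2\eta}{L(\|d\|^2+P_{2s}(d))}.$$
Once $f(x)$ is known, this costs one evaluation. By (5),
$$|D(x,d)-\nabla f(x)^Td|\le\eta. \tag{6}$$

---

**Algorithm 1:** Sketch$(x,B)$

1. Draw $\xi^1,\dots,\xi^J$ with independent uniform entries $\pm1$ on $B$ and zero entries elsewhere.
2. Compute $D_j=D(x,\xi^j)$ for $j=1,\dots,J$.
3. Return $g=\frac1J\sum_jD_j\xi^j$ and $\nu=\frac1J\sum_jD_j^2$.

---

**Lemma 2.3** *Under Assumption 2.1, the output of Algorithm 1 satisfies*
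$$\|\mathbb Eg-\nabla_Bf(x)\|_\infty\le\eta,\qquad \mathbb E\|g\|_\infty^2\le2\|\nabla_Bf(x)\|^2+2\eta^2. \tag{7}$$
*Moreover, with probability at least $1-2e^{-J/24}$,*
$$\|\nabla_Bf(x)\|^2\le4\nu+4\eta^2,\qquad \nu\le3\|\nabla_Bf(x)\|^2+2\eta^2. \tag{8}$$

**Proof** Let $a_j=\nabla f(x)^T\xi^j$. Then $\mathbb E[a_j\xi^j]=\nabla_Bf(x)$ and $\mathbb Ea_j^2=\|\nabla_Bf(x)\|^2$. By (6), $|D_j-a_j|\le\eta$. Since $\|g\|_\infty^2\le\nu$, we obtain (7).

Achlioptas [24] proved that, for $\vartheta\in(0,1)$, the average $\frac1J\sum_ja_j^2$ lies between $1-\vartheta$ and $1+\vartheta$ times its mean with probability at least $1-2\exp(-\frac J2(\frac{\vartheta^2}2-\frac{\vartheta^3}3))$. Take $\vartheta=1/2$. The inequalities $a_j^2\le2D_j^2+2\eta^2$ and $D_j^2\le2a_j^2+2\eta^2$ then give (8). $\square$

We call a run of Algorithm 1 *accurate* if (8) holds.

## 3 A Randomized Derivative-Free Penalty Method

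Throughout this section, Assumption 2.1 holds and $16\kappa r\le s\le n$. In particular, $n\ge16$.

The method first applies restarted stochastic mirror descent to $f+\frac\mu4P_r$, with a fixed penalty parameter. It then selects one iterate and converts it into a feasible point. Half of the cardinality budget is used to round this iterate, and the other half is reserved for a step on one block of coordinates.

Given $\varepsilon,\delta\in(0,1)$ and $\varepsilon_0>0$, set
$$p=\min\big\{\lfloor s/2\rfloor,\lceil\sqrt{\kappa nr}\rceil\big\},\qquad b=\lceil n/p\rceil,\qquad \alpha=\frac1{288\,bL},\qquad T=\Big\lceil\frac{256\,r\ln n}{\alpha\mu}\Big\rceil,$$
$$K=\Big\lceil\log_2\frac1{\varepsilon\delta}\Big\rceil,\qquad J=\Big\lceil24\ln\frac{4(KT+b)}\delta\Big\rceil,\qquad \eta=\min\Big\{\sqrt{\frac{\delta\varepsilon_0\mu}{72n}},\ \frac{\varepsilon_0}{8n}\Big\}.$$
Partition $\{1,\dots,n\}$ into $b$ blocks of at most $p$ indices each.

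Let $q=1+1/\ln n$ and $\omega(x)=\frac12e^2\ln n\,\|x\|_q^2$. At outer iteration $k$, with center $x^k$, we use the Bregman distance
$$V_k(z,u)=\omega(z-x^k)-\omega(u-x^k)-\nabla\omega(u-x^k)^T(z-u).$$
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (see, e.g., [25, Chap. 5]). Also, $e^{-1}\|x\|_1\le\|x\|_q\le\|x\|_1$. Hence
$$V_k(z,u)\ge\frac12\|z-u\|_1^2,\qquad V_k(z,x^k)\le\frac{e^2\ln n}2\|z-x^k\|_1^2. \tag{9}$$

---

**Algorithm 2:** RandomizedPenaltyDecomposition

1. Set $x^0=0$.
2. For $k=0,\dots,K-1$:
   - (a) Set $u^0=x^k$.
   - (b) For $\ell=0,\dots,T-1$:
     - evaluate $f(u^\ell)$ and compute $(g^\ell,\nu^\ell)=\text{Sketch}(u^\ell,\{1,\dots,n\})$;
     - give $u^\ell$ the score $f(u^\ell)+\frac{3\mu}{32}P_r(u^\ell)-4\alpha\nu^\ell$;
     - set $u^{\ell+1}=\arg\min_u\big\{(g^\ell)^Tu+\frac\mu4\big(P_r(u)+\|u-u^\ell\|^2\big)+\frac1\alpha V_k(u,u^\ell)\big\}$.
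   - (c) Set $x^{k+1}=\frac1T\sum_{\ell=0}^{T-1}u^\ell$.
3. Let $\bar u$ have the lowest score among the $KT$ scored points. Return $\text{Sparsify}(\bar u)$.

---

**Algorithm 3:** Sparsify$(x)$

1. Run $\text{Sketch}(x,B)$ on each of the $b$ blocks. Let $B$ be a block with the largest $\nu$.
2. Set $z_i=x_i-D(x,e_i)/L$ for $i\in B$, and $z_i=0$ otherwise.
3. Decompose $x'=x-x_B$ as $\sum_jw_jv^j$ by Lemma 2.1(5) with $m=\lceil s/2\rceil$. Let $I$ be the set of all indices $j$.
4. While $|I|>1$, split $I$ into two halves whose sizes differ by at most one. For each half $I'$, let $w'_j=w_j/\sum_{i\in I'}w_i$ and compute
$$D\Big(x,\sum_{j\in I'}w'_j(v^j-x')\Big)+\frac L2\sum_{j\in I'}w'_j\|v^j-x'\|^2.$$
Replace $I$ by a half with the smaller value.
5. Return $y=z+v^j$, where $I=\{j\}$.

---

**Remark 3.1** By Lemma 2.1(1) and (9), the subproblem that defines $u^{\ell+1}$ is strongly convex and has a unique solution. It requires no evaluation of $f$. As is customary in evaluation complexity, we assume that it is solved exactly.

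The analysis uses the two functions
$$\Phi(u)=f(u)+\frac{3\mu}{32}P_r(u)-\alpha\|\nabla f(u)\|^2,\qquad R(u)=\|u-x^*\|^2+P_r(u).$$
The negative term in $\Phi$ is the error caused by the variance of the gradient estimates. Algorithm 3 will recover it. The function $R$ is convex by Lemma 2.1(1), and Lemma 2.1(3),(4) give
$$\|u-x^*\|_1^2\le2r\big(\|u-x^*\|^2+P_{2r}(u-x^*)\big)\le2rR(u). \tag{10}$$
By Lemma 2.1(2),(3), every $z$ with $\|z\|_0\le s$ also satisfies
$$\frac L2P_{2s}(z-u)\le\frac L2P_s(u)\le\frac{Lr}{2s}P_r(u)\le\frac\mu{32}P_r(u). \tag{11}$$
The iterates depend on finitely many random signs, so all expectations below are finite. We begin with a single inner iteration.

**Lemma 3.1** *Fix $k$, and let $W_\ell=\frac1\alpha V_k(x^*,u^\ell)+\frac\mu4P_r(u^\ell)$. Let $\mathbb E_\ell$ denote the expectation given everything that precedes the sketch at $u^\ell$. Then*
$$\mathbb E_\ell W_{\ell+1}+\Phi(u^\ell)-f^*+\frac\mu{16}R(u^\ell)\le W_\ell+\frac{\delta\varepsilon_0}8. \tag{12}$$
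*Moreover, $W_0\le\frac{\mu T}{32}R(x^k)$.*

**Proof** Write $u=u^\ell$, $u^+=u^{\ell+1}$, $g=g^\ell$ and $V=V_k$. The function $F(z)=g^Tz+\frac\mu4(P_r(z)+\|z-u\|^2)$ is convex. The optimality condition at $u^+$ therefore gives the three-point inequality
$$F(u^+)+\frac1\alpha V(u^+,u)+\frac1\alpha V(x^*,u^+)\le F(x^*)+\frac1\alpha V(x^*,u).$$
By (9), $g^T(u-u^+)\le\frac\alpha2\|g\|_\infty^2+\frac1\alpha V(u^+,u)$. We add the two inequalities, use $P_r(x^*)=0$, and drop the nonnegative term $\frac\mu4\|u^+-u\|^2$ from the left-hand side. This yields
$$g^T(u-x^*)+W_{\ell+1}\le W_\ell-\frac\mu4P_r(u)+\frac\mu4\|u-x^*\|^2+\frac\alpha2\|g\|_\infty^2. \tag{13}$$
From (7) and (10),
$$\mathbb E_\ell\,g^T(u-x^*)\ge\nabla f(u)^T(u-x^*)-\eta\sqrt{2rR(u)}\ge\nabla f(u)^T(u-x^*)-\frac\mu{16}R(u)-\frac{8r\eta^2}\mu.$$
From (5) and (11),
$$\nabla f(u)^T(u-x^*)\ge f(u)-f^*+\frac\mu2\|u-x^*\|^2-\frac\mu{32}P_r(u).$$
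Taking expectations in (13) and using (7) once more, we get
$$\mathbb E_\ell W_{\ell+1}+\Phi(u)-f^*+\frac\mu4\|u-x^*\|^2+\frac\mu8P_r(u)-\frac\mu{16}R(u)\le W_\ell+\Big(\frac{8r}\mu+\alpha\Big)\eta^2.$$
The last three terms on the left sum to at least $\frac\mu{16}R(u)$. The last term on the right is at most $9r\eta^2/\mu\le\delta\varepsilon_0/8$. This proves (12).

Finally, (9), (10) and $1/\alpha\ge288\mu$ give
$$W_0\le\Big(\frac{e^2r\ln n}\alpha+\frac\mu4\Big)R(x^k)\le\frac{8r\ln n}\alpha R(x^k)\le\frac{\mu T}{32}R(x^k).\qquad\square$$

The difference $\Phi-f^*$ may be negative, so a bound on its expectation would not give a bound in probability. We therefore stop the analysis at the first good iterate.

**Proposition 3.1** *With probability at least $1-\delta/2$, some scored point $u$ of Algorithm 2 satisfies*
$$\Phi(u)\le f^*+\varepsilon\Delta+\varepsilon_0/2. \tag{14}$$

**Proof** Let $\beta=\varepsilon\Delta+\varepsilon_0/2$. Let $A_k$ be the event that (14) fails at all points scored before outer iteration $k$, and set $\gamma_k=\frac\mu{16}\mathbb E[\mathbf 1_{A_k}R(x^k)]$.

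Fix $k$. Let $\chi_\ell$ be the indicator that $A_k$ holds and that (14) fails at $u^0,\dots,u^\ell$. Thus $\chi_{-1}=\mathbf 1_{A_k}$ and $\chi_{T-1}=\mathbf 1_{A_{k+1}}$. The variable $\chi_\ell$ is determined before the sketch at $u^\ell$, and $\chi_\ell\le\chi_{\ell-1}$. Multiplying (12) by $\chi_\ell$ and using $W_\ell\ge0$, we obtain
$$\mathbb E[\chi_\ell W_{\ell+1}]+\mathbb E\Big[\mathbf 1_{A_{k+1}}\Big(\beta+\frac\mu{16}R(u^\ell)\Big)\Big]\le\mathbb E[\chi_{\ell-1}W_\ell]+\frac{\delta\varepsilon_0}8.$$
Sum over $\ell=0,\dots,T-1$ and divide by $T$. The convexity of $R$ and the bound on $W_0$ give
$$\beta\,\mathbb P(A_{k+1})+\gamma_{k+1}\le\frac{\gamma_k}2+\frac{\delta\varepsilon_0}8.$$
By (3), $\gamma_0=\frac\mu{16}\|x^*\|^2\le\Delta/8$. Hence
$$\beta\,\mathbb P(A_K)\le2^{-K}\frac\Delta8+\frac{\delta\varepsilon_0}4\le\frac{\delta\beta}2.\qquad\square$$

We turn to the construction of the feasible point.

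**Proposition 3.2** *The output $y$ of Algorithm 3 satisfies $\|y\|_0\le s$. If the $b$ sketches in step 1 are accurate, then*
$$f(y)\le f(x)+\frac{3\mu}{32}P_r(x)-12\alpha\|\nabla f(x)\|^2+\frac{n\eta^2}{2L}+2n\eta. \tag{15}$$

**Proof** We have $\|y\|_0\le p+\lceil s/2\rceil\le s$. Write $G=\nabla f(x)$.

Some block $B'$ satisfies $\|G_{B'}\|^2\ge\|G\|^2/b$. By (8), its value of $\nu$ is at least $\|G\|^2/(4b)-\eta^2$, and the same then holds for the selected block $B$. Applying (8) to $B$ gives
$$\|G_B\|^2\ge\frac{\|G\|^2}{12b}-\eta^2.$$
Since $p+1\le n$ and $12\alpha=1/(24bL)$, it follows from (6) that
$$G^T(z-x_B)+\frac L2\|z-x_B\|^2=\frac1{2L}\sum_{i\in B}\big((D(x,e_i)-G_i)^2-G_i^2\big)\le\frac{n\eta^2}{2L}-12\alpha\|G\|^2. \tag{16}$$

Next, let $\psi_j=G^T(v^j-x')+\frac L2\|v^j-x'\|^2$. By Lemma 2.1(2),(5), with $m=\lceil s/2\rceil$,
$$\sum_jw_j\psi_j=\frac L2P_m(x')\le\frac L2P_m(x)\le\frac{Lr}sP_r(x)\le\frac\mu{16}P_r(x).$$
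Step 4 computes the weighted mean of $\psi_j$ over each half with error at most $\eta$. One of the two halves has a mean no larger than the mean over $I$. Each pass therefore increases the mean over $I$ by at most $2\eta$. There are at most $\lceil\log_2(n+1)\rceil\le n$ passes, so the final index satisfies
$$\psi_j\le\frac\mu{16}P_r(x)+2n\eta. \tag{17}$$

The vector $y-x$ is the sum of $z-x_B$ and $v^j-x'$, which have disjoint supports. By (5), $f(y)-f(x)$ is at most the sum of the left-hand sides of (16) and (17), plus $\frac L2P_{2s}(y-x)$. Bounding this last term by (11) gives (15). $\square$

We can now prove the upper bound.

**Theorem 3.1** *Let Assumption 2.1 hold, with $16\kappa r\le s\le n$. Let $\varepsilon,\delta\in(0,1)$ and $\varepsilon_0>0$. With probability at least $1-\delta$, Algorithm 2 returns an $(\varepsilon,\varepsilon_0)$-solution. It always uses at most*
$$C\Big(\frac{\kappa nr}s+\sqrt{\kappa nr}\Big)\,\ln n\;\ln\frac2{\varepsilon\delta}\;\ln\frac n{\varepsilon\delta}$$
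*evaluations of $f$, where $C$ is an absolute constant.*

**Proof** By Lemma 2.3 and the choice of $J$, all $KT+b$ sketches are accurate with probability at least $1-\delta/2$. Assume that this happens and that the conclusion of Proposition 3.1 holds. The two events occur together with probability at least $1-\delta$.

By (8), the score of any scored point $u$ is at most $\Phi(u)+4\alpha\eta^2$. It is also at least
$$f(u)+\frac{3\mu}{32}P_r(u)-12\alpha\|\nabla f(u)\|^2-8\alpha\eta^2.$$
Comparing $\bar u$ with a point that satisfies (14), we find
$$f(\bar u)+\frac{3\mu}{32}P_r(\bar u)-12\alpha\|\nabla f(\bar u)\|^2\le f^*+\varepsilon\Delta+\frac{\varepsilon_0}2+12\alpha\eta^2.$$
Proposition 3.2 then gives $f(y)\le f^*+\varepsilon\Delta+\varepsilon_0$, because
$$12\alpha\eta^2+\frac{n\eta^2}{2L}+2n\eta\le\frac{n\eta^2}\mu+2n\eta\le\frac{\varepsilon_0}{72}+\frac{\varepsilon_0}4.$$

The number of evaluations is at most
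$$KT(J+1)+bJ+p+2\lceil\log_2(n+1)\rceil.$$
We have $p\le2Q$ and $\kappa rb\le2\kappa nr/p\le6Q$, so $T=O(Q\ln n)$. The condition $16\kappa r\le s\le n$ implies $Q\le n$, and hence $J=O(\ln(n/(\varepsilon\delta)))$. The stated bound follows. $\square$

**Remark 3.2** Regularization extends the theorem to convex losses such as the logistic loss used in the experiments of [4]. Let $f\ge0$ be convex with an $L_0$-Lipschitz gradient, and let $\bar x$ satisfy $\|\bar x\|_0\le r$ and $\|\bar x\|\le\rho$. For $\sigma>0$, the function $f+\frac\sigma{2\rho^2}\|\cdot\|^2$ satisfies Assumption 2.1 with $\kappa=1+L_0\rho^2/\sigma$, and its value of $\Delta$ is at most $f(0)$. If $16\kappa r\le s\le n$, apply the theorem to it with $\varepsilon_0=\sigma/4$ and $\varepsilon f(0)\le\sigma/4$. With probability at least $1-\delta$, the output satisfies $f(y)\le f(\bar x)+\sigma$.

## 4 Lower Bounds

A *method with budget $N$* evaluates $f$ at $N$ arbitrary points of $\mathbb R^n$ and returns a point $y$ with $\|y\|_0\le s$. Each of these points is a measurable function of the earlier values and of a random seed independent of $f$. The method may depend on $n,r,s,\mu,L$ and the tolerances.

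We use the class $\mathcal Q$ of separable quadratics
$$f(x)=\sum_{i=1}^n\Big(\frac{a_i}2x_i^2-h_ix_i\Big),\qquad \mu\le a_i\le L. \tag{18}$$
These functions satisfy the inequalities of Assumption 2.1 in every direction, and $f(0)=0$.

We draw the coefficients at random, so that a few coordinates have both a low curvature and a controlled linear term. Assume that $n\ge16r$. Let $M>0$ be a parameter, and set
$$\rho=\frac{8r}n,\qquad z=4\sqrt{\ln(2n)},\qquad Z^2=z^2+4M^2,\qquad \Omega=\Big[-z,\,-z+\frac z\kappa\Big]\times[M,2M].$$
Note that $\rho\le1/2$, $Z^2\ge2$, and $\|t\|\le Z$ for all $t\in\Omega$.

Each index belongs to a random set $S$ independently with probability $\rho$. Given $S$, draw independent vectors $\theta_i=(\theta_i',\theta_i'')\in\mathbb R^2$. For $i\notin S$, $\theta_i$ is standard Gaussian. For $i\in S$, it is standard Gaussian conditioned on $\Omega$. Define $f$ by the formula in (18), with
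$$a_i=\frac{L+\mu}2+\frac{L-\mu}{2z}\theta_i',\qquad h_i=\theta_i''.$$
For $i\in S$, we have
$$\mu\le a_i\le\min\{3\mu/2,L\},\qquad M\le h_i\le2M. \tag{19}$$
Let $\mathcal E$ be the event that $|\theta_i'|\le z/2$ for all $i\notin S$. Its complement has probability at most $2ne^{-z^2/8}=1/(2n)$. On $\mathcal E$, we have $f\in\mathcal Q$ and $a_i\ge L/4$ for all $i\notin S$.

Up to the known term $\frac{L+\mu}4\|x\|^2$, the value $f(x)$ is a linear function of $\theta\in\mathbb R^{2n}$. It therefore suffices to study procedures that make $N'$ adaptively chosen linear measurements of $\theta$. The *transcript* of such a procedure consists of its seed and the measured values.

Condition on the seed, on $S$ and on $\theta_S$. The procedure then measures the standard Gaussian vector $\bar\theta=(\theta_i)_{i\notin S}$. Let $\Pi$ be the orthogonal projector onto the span of the measurement vectors, restricted to the coordinates of $\bar\theta$.

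Each measurement is either redundant or reveals the component of $\bar\theta$ along one new unit vector orthogonal to the earlier ones. Given the past, that component is standard Gaussian and independent of the components that remain unobserved. By induction, the law of $\bar\theta$ given the transcript is $\mathcal N(\Pi\bar\theta,I-\Pi)$, and
$$\operatorname{tr}\Pi\le N',\qquad \mathbb E\|\Pi\bar\theta\|^2\le N'. \tag{20}$$

**Lemma 4.1** *Let $d_i$ be the total variation distance between the law of the transcript given $i\in S$ and its law given $i\notin S$. If $\zeta=Z^2N'/n\le1$, then $\sum_id_i\le7n\sqrt\zeta$.*

**Proof** For $i\notin S$, let $\hat\theta_i\in\mathbb R^2$ be the $i$th block of $\Pi\bar\theta$. Let $\Lambda_i$ be the $i$th diagonal $2\times2$ block of $\Pi$, and set
$$\lambda_i=\operatorname{tr}\Lambda_i,\qquad X_i=\lambda_iZ^2+2Z\|\hat\theta_i\|+\|\hat\theta_i\|^2.$$

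Fix $i$. Condition on the seed, on $S\setminus\{i\}$ and on $\theta_{S\setminus\{i\}}$, all of which are independent of the event $i\in S$. The model with $i\in S$ is then the model with $i\notin S$, further conditioned on $\theta_i\in\Omega$. By Bayes' rule, the likelihood ratio of the transcript is
$$\mathcal L=\frac{\mathbb P(\theta_i\in\Omega\mid\text{transcript})}{\mathbb P(\theta_i\in\Omega)},$$
and the conditional total variation distance is $\mathbb E\max\{0,1-\mathcal L\}$. Both expressions are computed in the model with $i\notin S$.

In that model, the posterior law of $\theta_i$ is $\mathcal N(\hat\theta_i,I-\Lambda_i)$. Suppose that $\lambda_i\le1/2$. Then $(1-\lambda_i)I\preceq I-\Lambda_i\preceq I$ and $(1-\lambda_i)^{-1}\le1+2\lambda_i\le2$. At any $t\in\Omega$, the logarithm of the ratio of the posterior density to the prior density is at least
$$\frac{\|t\|^2}2-\frac{\|t-\hat\theta_i\|^2}{2(1-\lambda_i)}\ge-X_i.$$
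Hence $\mathcal L\ge e^{-X_i}\ge1-X_i$. If instead $\lambda_i>1/2$, then $X_i\ge1$. In both cases, $\max\{0,1-\mathcal L\}\le X_i$.

Total variation is convex, so removing the conditioning gives
$$d_i\le\mathbb E[X_i\mid i\notin S]\le2\,\mathbb E[X_i\mathbf 1_{i\notin S}].$$
By (20) and the Cauchy–Schwarz inequality,
$$\sum_id_i\le2\big(Z^2N'+2Z\sqrt{nN'}+N'\big)\le n(3\zeta+4\sqrt\zeta)\le7n\sqrt\zeta.\qquad\square$$

The next result bounds the decrease that a procedure can obtain. Set
$$\Delta_0=\frac{rM^2}\mu,\qquad \Gamma=\min\{4s\ln(2n),\,N'\}.$$

**Proposition 4.1** *Suppose that a procedure makes $N'$ linear measurements and returns $y$ with $\|y\|_0\le s$, its last measurement being $h^Ty$. If $\zeta\le1$, then*
$$\mathbb E[-f(y)\mathbf 1_{\mathcal E}]\le\frac{4\Gamma}L+\Delta_0\Big(112\sqrt\zeta+4112\,\frac rn\Big). \tag{21}$$

**Proof** Let $\varphi(t)=\min\{2M|t|,\,2M^2/\mu\}$. By (19), an index $i\in S$ contributes at most $\varphi(y_i)$ to $-f(y)$.

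Let $\bar y=y-y_S$ and $U=|h^T\bar y|/\|\bar y\|$, with $U=0$ if $\bar y=0$. On $\mathcal E$, the indices outside $S$ contribute at most $U\|\bar y\|-\frac L8\|\bar y\|^2$. Hence, on $\mathcal E$,
$$-f(y)\le\sum_{i\in S}\varphi(y_i)+\frac{4U^2}L-\frac L{16}\sum_{i\notin S}y_i^2. \tag{22}$$

We first bound $\mathbb EU^2$. The vector $\bar y$ has at most $s$ nonzero components, so $U^2\le s\max_{i\notin S}h_i^2$. A standard Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/4}=\sqrt2$, and Jensen's inequality gives $\mathbb EU^2\le4s\ln(2n)$. Moreover, because of the last measurement, $U$ is the modulus of the component of $\bar\theta$ along a unit vector in the range of $\Pi$, unless $\bar y=0$. Thus $\mathbb EU^2\le N'$ by (20). We conclude that $\mathbb EU^2\le\Gamma$.

The output is a function of the transcript, and $0\le\varphi\le2M^2/\mu$. Lemma 4.1 therefore gives
$$\mathbb E\sum_{i\in S}\varphi(y_i)\le\rho\sum_{i=1}^n\Big(\mathbb E[\varphi(y_i)\mid i\notin S]+\frac{2M^2}\mu d_i\Big)\le2\rho\,\mathbb E\sum_{i\notin S}\varphi(y_i)+112\,\Delta_0\sqrt\zeta.$$
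The complement of $\mathcal E$ contributes at most $2\rho M^2/\mu=16\Delta_0/n$ to the first term on the right. On $\mathcal E$, we combine that term with the negative term in (22):
$$\sum_{i\notin S}\Big(2\rho\varphi(y_i)-\frac L{16}y_i^2\Big)\le n\max_{t\ge0}\Big(4\rho Mt-\frac L{16}t^2\Big)=\frac{64n\rho^2M^2}L\le4096\,\frac rn\,\Delta_0.$$
Adding these bounds proves (21). $\square$

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $0<\mu\le L$, $\varepsilon_0>0$, $1\le r\le s\le n$ and $r\le cn$. Suppose that, for every $f\in\mathcal Q$, a method with budget $N$ returns a $(3/4,\varepsilon_0)$-solution with probability at least $1/2$. Then*
$$N\ge\frac c{\ln n}\min\Big\{n,\ \frac{\kappa nr}s+\sqrt{\kappa nr}\Big\}.$$

**Proof** We may assume that $r/n\le10^{-6}$. Let $N'=N+2$, and choose
$$M^2=\frac{400\,\Gamma}{\kappa r},\qquad\text{so that}\qquad\frac{4\Gamma}L=\frac{\Delta_0}{100}.$$

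The class $\mathcal Q$ is invariant under the map $f\mapsto\lambda^2f(\cdot/\lambda)$. Running the method on the rescaled function, and dividing its output by $\lambda$, replaces $\varepsilon_0$ by $\varepsilon_0/\lambda^2$. We may therefore assume that $\varepsilon_0\le\Delta_0/156$.

We add two measurements to the method. First, we evaluate $f$ at the output and replace the output by $0$ if the value is positive. This does not reduce the probability of success, and it ensures that $-f(y)\ge0$. Second, we measure $h^Ty$.

Apply the resulting procedure to the random function defined above. By Chebyshev's inequality, $\mathbb P(|S|<r)\le8/49<1/6$. If $\mathcal E$ holds and $|S|\ge r$, then (19) gives $\Delta\ge\Delta_0/3$. In that case, a $(3/4,\varepsilon_0)$-solution satisfies
$$-f(y)\ge\frac\Delta4-\varepsilon_0\ge\frac{\Delta_0}{13}.$$
The probability that $\mathcal E$ holds, $|S|\ge r$ and the method succeeds is at least $\frac12(\frac56-\frac1{2n})\ge\frac13$. Hence
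$$\mathbb E[-f(y)\mathbf 1_{\mathcal E}]\ge\frac{\Delta_0}{39}.$$
If $\zeta\le10^{-8}$, this contradicts (21), since $0.01+0.0112+0.004112<1/39$. Therefore
$$\zeta=\frac{N'}n\Big(16\ln(2n)+\frac{1600\,\Gamma}{\kappa r}\Big)>10^{-8}.$$

For an absolute constant $c_1>0$, it follows that $N'\ge c_1n/\ln(2n)$ or $N'\Gamma\ge c_1\kappa nr$. In the second case, the definition of $\Gamma$ gives both
$$N'\ge\frac{c_1\kappa nr}{4s\ln(2n)}\qquad\text{and}\qquad N'\ge\sqrt{c_1\kappa nr}.$$
In either case, $N+2\ge c_2\min\{n,Q\}/\ln n$ for an absolute constant $c_2>0$. Finally, $\min\{n,Q\}\ge\sqrt n$ and $n\ge1/c$, so the additive constant $2$ is absorbed when $c$ is small enough. $\square$

Since $Q\le n$ when $16\kappa r\le s\le n$, the two theorems combine as follows.

**Corollary 4.1** *Fix $\varepsilon\in(0,3/4]$ and $\delta\in(0,1/2]$. Let $16\kappa r\le s\le n$, $r\le cn$ and $\varepsilon_0>0$. Let $N^*$ be the smallest budget with which an $(\varepsilon,\varepsilon_0)$-solution can be found, with probability at least $1-\delta$, for every $f$ that satisfies Assumption 2.1. Then*
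$$\frac{c\,Q}{\ln n}\le N^*\le C_{\varepsilon,\delta}\,Q\ln^2n,$$
*where $C_{\varepsilon,\delta}$ depends only on $\varepsilon$ and $\delta$.*

Two features of Algorithm 2 are needed for a sublinear count: it is randomized, and it perturbs many coordinates at once. Call a method a *coordinate search* if each evaluated point, and the output, has at most one nonzero component outside the supports of the points evaluated before it. The derivative-free PD method of [4], started at the origin, is of this type.

**Proposition 4.2** *Let $1\le r\le s\le n$, $\varepsilon\in(0,1)$ and $\varepsilon_0>0$. Suppose that, for every $f\in\mathcal Q$, a method with budget $N$ returns an $(\varepsilon,\varepsilon_0)$-solution with probability at least $1/2$. If the method is deterministic, then $N\ge n-1$. If it is a coordinate search, possibly randomized, then $N\ge n/2-1$.*

**Proof** Let $f_h(x)=\frac\mu2\|x\|^2-h^Tx$, and run the method on $f_0$. Suppose that $h$ is orthogonal to all evaluated points and to the output $y$. Then the run on $f_h$ with the same seed is identical, and $f_h(y)\ge0$. If $\|h\|_\infty$ is large enough that $(1-\varepsilon)\|h\|_\infty^2/(2\mu)>\varepsilon_0$, the method fails on $f_h$.

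For a deterministic method with $N+1<n$, such a vector $h$ exists. For a coordinate search, the evaluated points and the output involve at most $N+1$ coordinates. Taking $h$ to be a large multiple of a uniformly random coordinate vector, we see that the method succeeds with probability at most $(N+1)/n$. $\square$

## 5 Conclusions

We have determined, up to logarithmic factors, the number of exact function values needed to match the best $r$-sparse point with an $s$-sparse one. Under restricted strong convexity and smoothness with known constants, for $16\kappa r\le s\le n$ and $r\le cn$, this number is $\kappa nr/s+\sqrt{\kappa nr}$. Additional nonzero components can thus be exchanged for evaluations, until the cost reaches the square root of $\kappa nr$.

The results are theoretical. We have not optimized the constants, which are large, and we report no computational experiments.

Several questions remain open. A factor $\ln^3n$ separates the bounds in Corollary 4.1, and our lower bound does not address the dependence on $\varepsilon$. Our analysis does not cover noisy values, or methods that may evaluate $f$ only at feasible points. It also relies on the absence of further constraints, which could block the final step of Algorithm 3. It would be useful to know for which constraints the trade-off persists.
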